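# Integral tests for the robustness of memory regressor extension with causal scalar weights under initial excitation of unknown level

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear regression with $p$ parameters, an arbitrary bounded regressor and a bounded disturbance is considered. We study memory regressor extension filters in which the weight $e^{-\beta t}$ is replaced by any nonnegative scalar weight chosen causally from the data. The *loss* of a filter is its error divided by the minimax error for the same regressor (taken up to a factor of two). We ask which bounds $g(\kappa)$ on the loss can hold for all $\kappa$ at once, where $\kappa$ is the ratio of the amplitude of the regressor to its weakest excitation. It is proved that:

1. a multiple of $g$ is attainable if $\int^\infty \ln\kappa\,d\kappa/(\kappa g^2)$ converges;
2. for $p\ge4$ and any attainable $g$, this integral grows at most like the $(p-2)$-fold iterated logarithm of its upper limit. Hence a loss $o(\ln\kappa)$ is impossible, and for $p\ge6$ a multiple of $\ln\kappa\,(\ln\ln\kappa)^a$ is attainable exactly when $a>1/2$;
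3. if $\kappa$ is measured from a known amplitude bound and $p\ge3$, a multiple of $g$ is attainable exactly when $\int^\infty d\kappa/(\kappa g^2)$ converges.

The lower bounds use general regressors, not those of a prescribed single-input plant.

## Introduction

A set-point change usually excites a plant only during the transient. Identification methods for this situation assume initial excitation (IE) in place of persistent excitation and store what the transient has revealed [2, 3]. A standard tool is memory regressor extension (MRE) [4, 5], which filters the products $\omega\omega^T$ and $\omega y$ of the regressor $\omega$ and the output $y$.

The filter must retain the transient without accumulating the disturbance that follows it. A stable time-invariant filter fails at the first task, and a pure integrator fails at the second. Glushchenko, Petrov and Lastochkin [1] integrate with the weight $e^{-\beta t}$. They obtain exponential convergence under IE and an ultimate bound on the error, with no knowledge of the amplitude of the regressor or of the level of excitation. However, their experiments show that the accuracy depends on $\beta$. Example 1 below shows that, for any fixed $\beta$, the error can exceed the minimax one by an arbitrary factor.

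A natural remedy is to let the weight depend on the data, as in variable-rate forgetting [6] and bounding-ellipsoid algorithms [7]. The benchmark for such schemes is the minimax error of set-membership estimation [8]. Weights chosen in hindsight come within a factor $\sqrt p$ of it, by the Kiefer–Wolfowitz theorem [9]. A filter, however, has to weight each measurement when it arrives.

The closest results on this restriction come from streaming geometry. Makarychev, Manoj and Ovsiankin [10] approximate a symmetric convex hull of aspect ratio $\kappa$ by an ellipsoid within a factor $O(\sqrt{p\ln\kappa})$, provided that the inradius or the aspect ratio is given. Woodruff and Yasuda [11] need no such parameter, but their factor depends on the conditioning of the worst prefix of the data. The lower bounds in [11, 12] count stored samples. The one in [13] concerns monotone roundings of non-symmetric bodies. None of them bounds the error of least squares with arbitrary causal weights.

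This paper determines how far the weight of [1] can be improved when, as there, nothing is known in advance. The best loss turns out to be slightly larger than $\ln\kappa$ for $p\ge6$. Up to factors of $\ln\ln\kappa$, this is the square of what is possible with a known amplitude. The upper bound combines the selection test of [11, 12] with the standard device of doubling guesses. The main contribution is the lower bound. Its geometrically growing regressors resemble those of [11, 12], but they are nested across scales, and each extra parameter strengthens the bound by one iterated logarithm.

## Problem statement

Consider the regression

$$y(t)=\theta^T\omega(t)+w(t),\qquad \theta\in\mathbb R^p,\qquad |w(t)|\le w_{\max}. \tag{1}$$

The signals are bounded, piecewise continuous and right-continuous. The effect of initial conditions is included in $w$. As in the stability analysis of [1], no further structure of $\omega$ is used. Norms are Euclidean.

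*Definition 1.* A *record* is a pair $(\omega,w)$ on an interval $[0,t)$. Its amplitude, excitation level and range are

$$\delta=\sup_{\tau<t}\|\omega(\tau)\|,\qquad \rho=\min_{\|u\|=1}\sup_{\tau<t}|u^T\omega(\tau)|,\qquad \kappa=\delta/\rho. \tag{2}$$

The IE condition $\int_0^T\omega\omega^Td\tau\ge\alpha I$ gives $\rho\ge\sqrt{\alpha/T}$ for all $t\ge T$.

The number $w_{\max}/\rho$ is the minimax error up to a factor of two [8]. Indeed, if $u$ is the minimizer in (2), both vectors $\pm w_{\max}u/\rho$ are consistent with $y\equiv0$. Conversely, an estimate that minimizes the largest residual has error at most $2w_{\max}/\rho$.

*Definition 2.* A *weighting rule* assigns to the data $(\omega,y)$ a nonnegative measure $\mu$ on the time axis. The restriction of $\mu$ to $[0,t)$ depends only on the data on $[0,t)$, and $\|\omega\|+\|\omega\|^2$ is integrable there. The filter and its estimate are

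$$\Omega=\int_{[0,t)}\omega\omega^Td\mu,\qquad \Upsilon=\int_{[0,t)}\omega y\,d\mu,\qquad \hat\theta=\Omega^{-1}\Upsilon. \tag{3}$$

*Remark 1.* The filter of [1] has $d\mu=e^{-\beta t}dt$. Definition 2 also covers

$$\dot\Omega=-\nu\Omega+k\omega\omega^T,\qquad \dot\Upsilon=-\nu\Upsilon+k\omega y$$

with zero initial state and data-dependent scalars $\nu(t)$ and $k(t)\ge0$. To see this, multiply both states by $\exp\int_0^t\nu$. Dead zones and event-triggered sampling are covered, and unlimited memory may be used to compute the weight. Directional forgetting, deletion of individual samples, and holding an earlier filter state as in [14] are not covered.

*Remark 2.* In [1] the signals (3) drive a least-squares law with forgetting factor $\lambda>0$. Its gain $\Gamma$ and estimate $\vartheta$ satisfy

$$\tfrac{d}{dt}\Gamma^{-1}=\Omega^2-\lambda\Gamma^{-1},\qquad \tfrac{d}{dt}(\Gamma^{-1}\vartheta)=\Omega\Upsilon-\lambda\Gamma^{-1}\vartheta .$$

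If $\Omega$ and $\Upsilon$ converge and the limit of $\Omega$ is invertible, then $\vartheta$ has the same limit as $\hat\theta$, whatever $\lambda$ is. So the final accuracy is decided by the weight alone.

*Definition 3.* The *loss* is $L=\rho\|\hat\theta-\theta\|/w_{\max}$. A *profile* is a nondecreasing function $g:[1,\infty)\to[1,\infty)$.

- A rule *attains* $g$ if, for every $\theta$ and every record with $\rho>0$, the matrix $\Omega$ is invertible and $L\le g(\kappa)$.
- It attains $g$ *with known amplitude* if the same holds for the records with $\|\omega\|\le1$, with $\kappa$ replaced by $1/\rho$.

The aim is to find which profiles can be attained.

## Main results

Let $\ln_k$ denote the $k$-fold iterated logarithm, and put

$$I_0(K)=\int_1^K\frac{d\kappa}{\kappa\,g(\kappa)^2},\qquad I_1(K)=\int_1^K\frac{\ln\kappa\,d\kappa}{\kappa\,g(\kappa)^2}. \tag{4}$$

A rule is constructed first. Let $K_j=2^{2^j}$, and choose $c_j>0$ such that

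$$M=6p\sum_{j\ge1}2^jc_j<\infty. \tag{5}$$

*Selector* $j\ge1$ receives a signal $x(t)$ with $\|x\|\le1$ and starts from $P_j=K_j^{-2}I$. It acts as follows:

$$\text{if }\ x^TP_j^{-1}x\ge1,\ \text{ then }\ P_j\leftarrow P_j+xx^T\ \text{ and }\mu\text{ receives an atom of mass }c_j. \tag{6}$$

With known amplitude, all selectors run once on $x=\omega$.

Otherwise time is divided into *epochs*. Epoch $n\in\mathbb Z$ is the interval on which $2^{n-1}\le\sup_{\tau\le t}\|\omega(\tau)\|<2^n$. At its beginning all selectors are restarted, and they then run on $x=2^{-n}\omega$. The states $\Omega$ and $\Upsilon$ are never cleared.

*Theorem 1.* Let $p\ge1$ and let $g$ be a profile. For suitable $c_j$ and a constant $C$ depending only on $p$ and $g$:

1) if $I_1(\infty)<\infty$, the rule with epochs attains $Cg$;

2) if $I_0(\infty)<\infty$, the rule without epochs attains $Cg$ with known amplitude.

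The next theorem shows that no rule can do much better than the first part.

*Theorem 2.* Let $p\ge4$. If some weighting rule attains $g$, then

$$I_1(K)=O(\ln_{p-2}K)\qquad\text{as }K\to\infty. \tag{7}$$

Evaluating $I_1$ gives the following consequences of Theorems 1 and 2.

*Corollary.*

1) For $p\ge4$, no profile $g=o(\ln\kappa)$ is attainable.

2) For $p\ge5$, no profile $g=o(\ln\kappa\,\sqrt{\ln_2\kappa})$ is attainable.

3) Let $k\ge2$ and $p\ge k+4$. Suppose that, for large $\kappa$,

$$g(\kappa)^2=(\ln\kappa)^2\,(\ln_k\kappa)^a\prod_{i=2}^{k-1}\ln_i\kappa .$$

Then a multiple of $g$ is attainable if and only if $a>1$.

For the third item, $I_1$ converges when $a>1$ and grows at least like $\ln_{k+1}K$ when $a\le1$.

With known amplitude the test is exact in each dimension $p\ge3$.

*Theorem 3.* Let $p\ge3$. A multiple of $g$ is attainable with known amplitude if and only if $I_0(\infty)<\infty$.

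All proofs are in the Appendix. Informally, the extra logarithm in $I_1$ arises as follows. Suppose that one direction is $2^b$ times weaker than the strongest one. The strongest may double $b$ more times, and each doubling must receive weight. To withstand the disturbance in these data, the weak direction needs a relative weight of about $b/g(2^b)^2$. It may pass through every value of $b$, so the sum of these weights must be bounded. A rule can escape only by giving less and less weight to new strong data, and the proof limits this escape.

*Remark 3.* Theorems 2 and 3 remain true under each of the following concessions.

- The rule knows $\theta$ and $w_{\max}$. The proofs use one fixed $\theta$.
- The bound on $L$ is required only as $t\to\infty$. Each record can be continued by $\omega=0$.
- The signals are smooth. Each constant piece $(x,w)$ used in the proofs can be multiplied by a bump $\chi$ with maximum 1, and its weight is then $\int\chi^2d\mu$.

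In particular, the bounds hold for the $p$-input plant $y=(s+1)^{-1}\theta^Tu+w$ with a known pole and the regressor $\omega=(s+1)^{-1}u$.

## On practical implementation

The rule (6) has countably many selectors, but the proof uses only the first one with $K_j\ge4\kappa$. Keeping $J$ selectors therefore preserves the guarantee whenever $\kappa\le K_J/4$. Six of them cover $\kappa\le2^{62}$.

Restarting the selectors plays the role of the timer reset that [1] recommends at set-point changes. Here it is triggered by a doubling of the amplitude. For a bounded regressor the states (3) converge, so the adaptation law of [1] can be kept, as in Remark 2.

## Examples

*Example 1.* Take the weight $e^{-\beta t}$ and

$$\omega=[1;\ e^{-at}],\qquad w=w_{\max}e^{-\beta t}.$$

For $a=1$ this is the IE regressor given as an illustration in [1]. For every $a>0$, as $t\to\infty$, we have $\rho\to1/\sqrt5$ and $\kappa\to\sqrt{10}$. The second component of the limiting error is the slope of the weighted regression of $w$ on $e^{-at}$, which equals

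$$w_{\max}\frac{(\beta+2a)(\beta+a)}{2a(2\beta+a)}\ \ge\ \frac{\beta\,w_{\max}}{4a}.$$

The loss is unbounded as $a\to0$. So the filter of [1] attains no profile at all.

*Example 2.* Take the rule with epochs and $c_j=2^{-j}j^{-2}$. Then $M=\pi^2p$, and inequality (A.3) below gives $L=O(\ln\kappa\,\ln_2\kappa)$ for fixed $p$. On the regressors of Example 1 it gives a limiting loss below 90, for every $a$ and every admissible disturbance.

## Conclusion

The exponential weight of [1] can be replaced by a tuning-free one whose loss is only slightly larger than $\ln\kappa$. For $p\ge4$, no causal scalar weight achieves $o(\ln\kappa)$. With known amplitude and $p\ge3$, the attainable profiles are characterized exactly, up to constant factors.

Without that knowledge a gap remains between the convergence of $I_1$ and the bound (7), and we do not know which is sharp for fixed $p$. The lower bounds also leave open the smaller dimensions and the regressors generated by one single-input plant.

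## References

1. A. Glushchenko, V. Petrov, K. Lastochkin. Robust method to provide exponential convergence of model parameters solving LTI plant identification problem. arXiv preprint, September 2020.
2. G. Chowdhary, E. Johnson. Concurrent learning for convergence in adaptive control without persistency of excitation. *Proc. IEEE CDC*, 2010.
3. S. Basu Roy, S. Bhasin, I. N. Kar. Combined MRAC for unknown MIMO LTI systems with parameter convergence. *IEEE Trans. Automat. Control* 63, 2018.
4. G. Kreisselmeier. Adaptive observers with exponential rate of convergence. *IEEE Trans. Automat. Control* 22, 1977.
5. R. Ortega, V. Nikiforov, D. Gerasimov. On modified parameter estimators for identification and adaptive control. A unified framework and some new schemes. *Annu. Rev. Control* 50, 2020.
6. A. L. Bruce, A. Goel, D. S. Bernstein. Convergence and consistency of recursive least squares with variable-rate forgetting. arXiv:2003.02737.
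7. E. Fogel, Y. F. Huang. On the value of information in system identification — bounded noise case. *Automatica* 18, 1982.
8. M. Milanese, A. Vicino. Optimal estimation theory for dynamic systems with set membership uncertainty: an overview. *Automatica* 27, 1991.
9. J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.* 12, 1960.
10. Y. Makarychev, N. S. Manoj, M. Ovsiankin. Streaming algorithms for ellipsoidal approximation of convex polytopes. arXiv:2206.07250.
11. D. P. Woodruff, T. Yasuda. High-dimensional geometric streaming in polynomial space. arXiv:2204.03790.
12. M. B. Cohen, C. Musco, J. Pachocki. Online row sampling. arXiv:1604.05448.
13. Y. Makarychev, N. S. Manoj, M. Ovsiankin. Near-optimal streaming ellipsoidal rounding for general convex polytopes. arXiv:2311.09460.
14. N. Cho, H.-S. Shin, Y. Kim, A. Tsourdos. Composite model reference adaptive control with parameter convergence under finite excitation. *IEEE Trans. Automat. Control* 63, 2018.

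## APPENDIX

The disturbance is measured in units of $w_{\max}$, and $h=(\hat\theta-\theta)/w_{\max}$. Then $|w|\le1$ and

$$\int\omega\,(w-\omega^Th)\,d\mu=0,\qquad L=\rho\|h\|. \tag{A.1}$$

### Theorem 1 proof

**Total weight.** Right-continuity ensures that the first time at which the test (6) holds is attained. After an update, $x^TP_j^{-1}x<1$.

Each update at least doubles $\det P_j$. After $pz$ updates, the trace bound gives $\det P_j\le(K_j^{-2}+z)^p$. Hence

$$2^z\le K_j^2(1+z)\le2K_j^2\,2^{z/2},$$

so $z\le6\cdot2^j$. One run of all selectors therefore produces mass at most $M$.

**Excitation of the filter.** Let $j\ge1$ be the least index with $K_j\ge4\kappa$. Every value $x$ processed by selector $j$ satisfies $(u^Tx)^2\le u^TP_ju$, where $P_j$ is taken after $x$ has been processed. Every epoch of the record has $2^n\le2\delta$. Thus, for each unit vector $u$ and each $\tau<t$,

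$$(u^T\omega(\tau))^2\le 4\delta^2K_j^{-2}+u^T\Omega u/c_j\le\rho^2/4+u^T\Omega u/c_j .$$

The same bound holds with known amplitude, with $\kappa=1/\rho$ and with 1 in place of $2\delta$. Taking the supremum over $\tau$ shows that $\Omega$ is invertible and

$$\tfrac34c_jL^2\le Q,\qquad\text{where } Q=h^T\Omega h\le\int|h^T\omega|\,d\mu. \tag{A.2}$$

The last inequality follows from (A.1).

Put $\gamma_1=\gamma_2=g(1)$ and $\gamma_i=g(K_{i-2})$ for $i\ge3$. If $j\ge3$, then $4\kappa>K_{j-1}\ge4K_{j-2}$. So $\gamma_j\le g(\kappa)$ in all cases.

**Part 2.** Take $c_i=\gamma_i^{-2}$. Comparison with the integrals over $[K_{i-3},K_{i-2}]$ shows that $I_0(\infty)<\infty$ implies (5). The Cauchy–Schwarz inequality gives $Q\le M$, and so $L^2\le\frac43Mg(\kappa)^2$.

**Part 1.** We may assume $L\ge1$. The epochs with $2^n\le\rho/L$ contribute at most $2M$ to the integral in (A.2). There are at most $\log_2(4\kappa L)$ other epochs, and on them we use $|h^T\omega|\le\frac12+\frac12(h^T\omega)^2$. Therefore $Q\le4M+M\log_2(4\kappa L)$. Since $4\kappa\le K_j$,

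$$\tfrac34c_jL^2\le M\,(3\cdot2^j+\log_2L). \tag{A.3}$$

Replacing $g$ by $\min\{g(\kappa),\kappa\}$ keeps $I_1(\infty)$ finite, so assume $g(\kappa)\le\kappa$. Take $c_i=2^i\gamma_i^{-2}$. Then (5) holds by the same comparison.

If $L\le K_j^2$, then (A.3) gives $L^2\le7Mg(\kappa)^2$. Otherwise $\gamma_j^2<L$, and (A.3) gives $L\le\frac43M(3+\log_2L)$. This bounds $L$ by a constant depending only on $M$. ∎

### Theorem 2 proof

Fix $\theta$ and a rule that attains $g$. A *sample* $(x,w)$ means that the regressor equals $x$ and the disturbance equals $w$ for one unit of time. Its *weight* $k$ is the $\mu$-mass of that interval. By causality, appending samples does not change earlier weights. We may therefore test one record by several different continuations. Coordinates are numbered $0,\dots,p-1$.

The following fact is used twice.

*Proposition 1.* Suppose that a record contains a sample $x$ with $\|x\|\le\ell$, and also an orthonormal basis of $v^\perp$ multiplied by $R\ge4\sqrt p\,\ell$, where $\|v\|=1$. Then $\rho\ge|v^Tx|/2$.

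*Proof.* Let $u=sv+u'$, with $u'\perp v$, be the minimizer in (2). Then $\|u'\|\le\sqrt p\,\rho/R\le\rho/(4\ell)$ and $|s||v^Tx|\le\rho+\ell\|u'\|$. Hence

$$|v^Tx|\le(|s|+\|u'\|)|v^Tx|\le\rho+2\ell\|u'\|\le2\rho.\qquad∎$$

Call a record *positive* if all its samples have nonnegative entries and $w=1$. For a coordinate $a$ that is not identically zero, put

$$H_a=\max x_a,\qquad S_a=\sum k\,\frac{x_a}{H_a},\qquad \phi_a=\sum k\,\frac{x_a^2}{H_a^2}\le S_a .$$

The *depth* of $a$ is $\log_2(\Delta/H_a)$, where $\Delta$ is the largest entry in the record.

Call a positive integer $d$ *good* if $g(4^d)\le d^2$ and $64p^{3/2}d^2\le2^d$. Put $V(d)=400\,g(4^d)^2$.

*Proposition 2.* Let $d$ be good. If coordinates $a$ and $a'$ of a positive record have depth at most $d$, then

$$\phi_{a'}>0,\qquad S_a\le V(d)\,\phi_{a'}. \tag{A.4}$$

*Proof.* Let $G=g(4^d)$. Let $f\ne0$ have nonnegative entries, and suppose that $F=\max f^Tx$ satisfies $F/\|f\|\ge2^{-d-1}\Delta$. We first show that

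$$\sum k(f^Tx)^2>0,\qquad F\sum k\,f^Tx\le5G\sum k(f^Tx)^2, \tag{A.5}$$

where the sums run over the given record.

Append an orthonormal basis of $f^\perp$ multiplied by $R=4pG\Delta$, with $w=0$. By Proposition 1, $\rho\ge2^{-d-2}\Delta$. So $\Omega$ is invertible, which gives the first claim in (A.5). Let $h$ be the error at this moment.

If $h\ne0$, append also an orthonormal basis of $h^\perp$ multiplied by $4\sqrt p\,R$, with $w=0$. These samples have zero residual, so $h$ does not change, whatever their weights. The range is now at most $64p^{3/2}G\,2^d\le4^d$. By Proposition 1, every sample $x$ that precedes the last basis satisfies

$$|h^Tx|\le2\rho\|h\|\le2G .$$

This inequality is trivial if $h=0$.

Write $h=sf+h'$ with $h'\perp f$. Applying the inequality to the basis of $f^\perp$ gives $\|h'\|\le2G\sqrt p/R$. Hence $|h'^Tx|\le\frac12$ on the given record, and so $sF\le2G+\frac12$.

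Now multiply (A.1), taken before the last basis was appended, by $f^T$. The basis of $f^\perp$ drops out, leaving

$$s\sum k(f^Tx)^2=\sum k\,(f^Tx)(1-h'^Tx)\ge\tfrac12\sum k\,f^Tx .$$

This proves (A.5).

The choice $f=e_{a'}$ gives $\phi_{a'}>0$. Let $D^2=S_a/\phi_{a'}$. We may assume $D\ge1$. Take $f=e_a/H_a+De_{a'}/H_{a'}$. Then $F\ge D$ and $\|f\|\le2^{d+1}D/\Delta$, so $f$ is admissible. Moreover,

$$\sum k\,f^Tx\ge S_a,\qquad \sum k(f^Tx)^2\le2\phi_a+2D^2\phi_{a'}\le4S_a .$$

Thus (A.5) gives $D\le20G$. ∎

**Scales.** If $I_1(\infty)<\infty$, there is nothing to prove, so assume that it diverges. Call $j\ge4$ a *good scale* if $2^{j+4}$ is good. Put $\kappa_j=4^{2^{j+4}}$, so that $\kappa_{j+1}=\kappa_j^2$. Then

$$I_1(\kappa_{j+1})-I_1(\kappa_j)=O\big(4^j/g(\kappa_j)^2\big). \tag{A.6}$$

For large $j$ that are not good scales, the right side is $O(4^{-j})$. Hence there are infinitely many good scales.

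Fix a good $d_0$ and let $V_0=V(d_0)$. For $j\ge0$ define

$$\varepsilon_j=\frac{4^j}{8V_0V(2^{j+4})}\ \text{ if } j \text{ is a good scale},\qquad \varepsilon_j=0\ \text{ otherwise}.$$

A *state* is a positive record in which every $H_a$ is a power of two and $H_1=\Delta$. The *rise* of a continuation is $\log_2$ of the factor by which it increases $H_1$. The next proposition forces the rule to change $\phi_1$.

*Proposition 3.* Suppose that a coordinate $A\ge3$ has depth at least $2^{J+2}$ in a state. Let $m_j\ge0$ satisfy $\sum_{j\le J}\varepsilon_jm_j\ge\frac18$. Then there are a good scale $j\le J$ and a continuation to a new state such that:

1) only coordinates $1$, $2$ and $A$ are used, and the rise is at most $2^{j+3}$;

2) every coordinate other than 1 ends with depth at least $2^{j+2}$;

3) the new value of $\phi_1$ is at most $m_j$ times the old one.

*Proof.* Lowering $J$ if necessary, assume that it is a good scale. Let $H$ and $\phi$ be the values of $H_1$ and $\phi_1$ in the given state, and let $B=2^{J+2}$.

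*Raising the weak coordinate.* Append the samples $He_2+2^{-b}He_A$ for $b=B,B-1,\dots,0$. Let $k_b$ be their weights. Let $\mathcal R_b$ be the record ending with sample $b$, and let $\psi_b$ be its value of $\phi_A$. These samples do not change $\phi_1$, and

$$\psi_b=\psi_{b+1}/4+k_b\qquad(b<B).$$

Apply (A.4) to coordinates $A$ and 1 in $\mathcal R_B$. Since $J\ge4$ and $V(d)\le400d^4$ for good $d$,

$$\psi_B\le V(2^{J+4})\,\phi\le4^{B/2}\phi .$$

In $\mathcal R_0$, coordinates 2 and 1 have depth zero, so (A.4) gives $\sum k_b\le S_2\le V_0\phi$. Summing the recursion,

$$\sum_{b\le B/2}\psi_b\le\tfrac43\Big(\phi+\sum k_b\Big)\le2V_0\phi. \tag{A.7}$$

*Raising the strong coordinate.* Fix a good scale $j\le J$ and $b\in[2^j,2^{j+1})$. Write $V=V(2^{j+4})$. Continue $\mathcal R_b$ by the samples $He_2+2^iHe_1$ for $i=1,\dots,2^{j+3}$. Let $l_i$ be their weights, and let $\chi_i$ be the successive values of $\phi_1$. Then

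$$\chi_0=\phi,\qquad \chi_i=\chi_{i-1}/4+l_i .$$

Throughout this continuation $\phi_A=\psi_b$, and coordinates $1$, $2$ and $A$ have depth at most $2^{j+4}$. Applying (A.4) at its beginning gives $\phi\le V\psi_b$. Applying it at the end gives $\sum l_i\le S_2\le V\psi_b$. Therefore

$$\sum_{i\ge1}\chi_i\le\tfrac13\phi+\tfrac43\sum l_i\le2V\psi_b. \tag{A.8}$$

*Conclusion.* Stopping at any $i>2^{j+2}$ gives a state with properties 1 and 2. Suppose that property 3 fails for all such $j$, $b$ and $i$. Then (A.8) gives $\psi_b>2^{j+1}m_j\phi/V(2^{j+4})$. Each scale $j$ has $2^j$ values of $b$, so

$$\sum_{b\le B/2}\psi_b>16V_0\phi\sum_{j\le J}\varepsilon_jm_j\ge2V_0\phi .$$

This contradicts (A.7). ∎

**Nesting.** Put $A_q=q+2$ for $1\le q\le p-3$. Define

$$F_0(J)=1,\qquad F_q(J)=\prod_{0\le j\le J}\big(1+\varepsilon_jF_{q-1}(j)\big).$$

*Proposition 4.* Let $0\le q\le p-3$. If $q\ge1$, suppose that $A_q$ has depth at least $2^{J+2}$ in a state. Then some continuation to a state multiplies $\phi_1$ by at most $2/F_q(J)$. It uses only coordinates $1,2,A_1,\dots,A_q$, and its rise is bounded by a number depending only on $q$ and $J$.

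*Proof.* Use induction on $q$ and, for fixed $q$, on $J$. If $F_q(J)\le2$, the empty continuation works. Otherwise,

$$\sum_{j\le J}\varepsilon_jF_{q-1}(j)F_q(j-1)=F_q(J)-1\ge F_q(J)/2 .$$

So Proposition 3 applies to $A_q$ with

$$m_j=\frac{F_{q-1}(j)F_q(j-1)}{4F_q(J)} .$$

Let $j$ be the scale that it provides. By property 2, the induction hypothesis for $(q-1,j)$ applies next. That continuation does not use $A_q$, so the hypothesis for $(q,j-1)$ applies after it. The product of the three factors is

$$m_j\cdot\frac2{F_{q-1}(j)}\cdot\frac2{F_q(j-1)}=\frac1{F_q(J)} .\qquad∎$$

**The first sample limits the decrease.** Let $r=p-4$. We claim that

$$\varepsilon_jF_q(j)<\tfrac12\qquad\text{for all } j\ge0 \text{ and } 0\le q\le r. \tag{A.9}$$

Suppose that this fails for some $j$ and $q$. Put $n_0=2^{j+2}$, and start from the state with the samples $e_0,\dots,e_{p-1},2^{n_0}e_1$. Let $k_0$ be the weight of $e_0$, and fix a good $d_1\ge n_0$. By (A.4), $k_0>0$ and $\phi_1\le V(d_1)k_0$.

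Apply Proposition 3 to $A_{r+1}$ with $m_j=1/(8\varepsilon_j)$ and all other multipliers zero. Since $\phi_1$ stays positive, the scale provided is $j$. Then apply Proposition 4 for $(q,j)$.

Together these two steps multiply $\phi_1$ by at most $1/(4\varepsilon_jF_q(j))\le\frac12$. Their rise is at most some fixed number $R$, and they leave $A_{r+1}$ with depth at least $2^{j+2}$. So the cycle can be repeated indefinitely.

Coordinate 0 is never used again. Thus $S_0=k_0$ throughout, and its depth after $n$ cycles is at most $n_0+nR$. Take a large good $d$ and $n=\lfloor(d-n_0)/R\rfloor$. Then (A.4) gives

$$k_0\le V(d)\,\phi_1\le400\,d^4\,2^{-n}\,V(d_1)\,k_0 .$$

This is false for large good $d$, which proves (A.9).

**Growth of the integral.** Put $E_J=\sum_{j\le J}\varepsilon_j$, and define the nondecreasing functions

$$\Theta_0=1,\qquad \Theta_q(z)=\exp\Big(\tfrac12\int_0^z\Theta_{q-1}\Big).$$

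If $F_q(j)\ge\Theta_q(E_j)$ for all $j$, then

$$\sum_{j\le J}\varepsilon_jF_q(j)\ge\int_0^{E_J}\Theta_q .$$

By (A.9) and the inequality $\ln(1+z)\ge z/2$ on $[0,1]$, this implies $F_{q+1}(J)\ge\Theta_{q+1}(E_J)$ for $q<r$. So the displayed inequality holds for every $q\le r$, by induction. Taking $q=r$ and using (A.9) once more,

$$\int_0^{E_J}\Theta_r\le\frac{J+1}2. \tag{A.10}$$

For $r=0$ this says $E_J=O(J)$.

For $r\ge1$, note that $\ln\Theta_1(z)=z/2$ and $\ln\Theta_q(z)\ge\frac12\Theta_{q-1}(z-1)$ for $z\ge1$. By induction, $\ln_r\Theta_r(z)\ge z/2-O(1)$ for large $z$. Since (A.10) gives $\Theta_r(E_J-1)\le J+1$ once $E_J\ge1$, we obtain $E_J=O(\ln_rJ)$.

Finally, (A.6) gives $I_1(\kappa_{J+1})=O(1+E_J)$, and $J$ is of order $\ln_2\kappa_J$. Hence $I_1(K)=O(\ln_{r+2}K)$, which is (7). ∎

### Theorem 3 proof

Sufficiency is part 2 of Theorem 1. For necessity, fix a rule that attains $g$ with known amplitude. Proposition 2 cannot be used, because its test samples may be too long. Put

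$$G=3\sqrt p\,g(3\sqrt p),\qquad H=\frac1{10G}\le\frac1{30\sqrt p}.$$

A *basic sample* is a vector $He_0+ae_i$ with $i\ge1$ and $0<a\le H$, together with $w=1$.

*Proposition 5.* Suppose that a record of basic samples has total weight $S$ and contains $He_0+Xe_i$. Put $\phi=\sum kx_i^2/X^2$. Then $\phi>0$ and $S\le64\,g(2/X)^2\phi$.

*Proof.* Appending all $e_j$ with $j\ne i$ would make $\rho>0$, and hence $\Omega$ invertible. So $\phi>0$. Put $D^2=S/\phi$. We may assume $D\ge4$.

*The test sample.* Append the vectors $e_j$ with $j\notin\{0,i\}$, with $w=0$. Let $\Omega$ be the resulting matrix. Put

$$h^*=e_0/H,\qquad v=De_i/X .$$

The vector $h^*$ fits all samples exactly, and $h^{*T}\Omega h^*=v^T\Omega v=S$.

Write $\Omega(h^*+v)=\sigma z$ with $\sigma>0$ and $\|z\|=1$. This vector is a nonnegative combination of basic samples. So $z_0\ge1/\sqrt2$, and the part of $z$ orthogonal to $e_0$ has norm at most $z_0$. Also $z^T(h^*-v)=0$, which gives

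$$z_i=\frac{z_0X}{DH}.$$

The Cauchy–Schwarz inequality gives $\sigma z_0/H=h^{*T}\Omega(h^*+v)\le2S$.

Append the sample $(z,0)$, and let $k_z$ be its weight. Call this record $\mathcal R$. Substitution shows that (A.1) is solved by

$$h=h^*-\tfrac s2(h^*+v),\qquad\text{where } s\in[0,1)\ \text{ and }\ \frac{s\sigma}2=\frac{k_z(1-s)z_0}H. \tag{A.11}$$

*The weight $k_z$ is large.* Append $(e_i,0)$ to $\mathcal R$. For the minimizer $u=u_0e_0+u'$ in (2), we have $\|u'\|\le\sqrt p\,\rho$ and $|u_0|\le\sqrt2\rho+\|u'\|$. Hence $\rho\ge1/(3\sqrt p)$, and the new error $h'$ has $\|h'\|\le G$.

On basic samples $|h'^Tx|\le\sqrt2HG\le\frac12$. Coordinate 0 of (A.1) therefore gives

$$HS/2\le k_zz_0\,z^Th'\le k_zz_0G .$$

By (A.11),

$$\frac{1-s}s\le\frac{SH^2}{k_zz_0^2}\le\frac{2HG}{z_0}<1 .$$

So $s\ge\frac12$ and $|h_i|\ge D/(4X)$.

*The level of $\mathcal R$.* Let $u$ be the minimizer in (2) for $\mathcal R$, and let $u''$ be its part outside coordinates $0$ and $i$. The samples $e_j$, $z$ and $He_0+Xe_i$ give, in turn,

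$$\|u''\|\le\sqrt p\,\rho,\qquad |u_0|\le2\sqrt p\,\rho+\frac{X|u_i|}{4H},\qquad X|u_i|\le\rho+H|u_0| .$$

Hence $X|u_i|\le\frac{64}{45}\rho$. Since $X\le H$,

$$1\le|u_0|+|u_i|+\|u''\|\le3\sqrt p\,\rho+\tfrac54|u_i|\le2\rho/X .$$

Thus $\rho\ge X/2$. In particular the solution (A.11) is unique, and $g(2/X)\ge\rho\|h\|\ge D/8$. ∎

To finish, present $He_0+He_2$, and let $k_*$ be its weight. By Proposition 5, $k_*>0$. Then present $He_0+2^{-l}He_1$ for $l=n,n-1,\dots,0$.

Let $\psi_l$ be the value of $\phi$ for coordinate 1 after sample $l$. Proposition 5 gives

$$\psi_l\ge\frac{k_*}{64\,g(2^{l+1}/H)^2}.$$

Each $\psi_l$ is the weight of sample $l$ plus a quarter of the preceding value. So $\sum_l\psi_l\le\frac43S$, where $S$ is the final total weight. Proposition 5, applied to coordinate 2, gives $S\le64\,g(2/H)^2k_*$.

Therefore $\sum_{l=0}^n g(2^{l+1}/H)^{-2}$ is bounded independently of $n$. Since $g$ is nondecreasing, $I_0(\infty)<\infty$. ∎
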